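\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\underline{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Asynchronous Distributed Averaging: Expected Error Bounds for Bounded Stationary Delays on Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected error of uncompensated distributed averaging is analyzed when communication delays have memory. A bound of K.~Lee covers delays that are independent in time. Here the delays are bounded, stationary and independent between edges, while their dependence in time is arbitrary. For irreducible doubly stochastic weights with a positive diagonal element, the bound is shown to remain valid, in a sharper form, up to a remainder that does not depend on the network size, the spectral gap or any mixing rate. For a fixed delay bound and largest link weight $\delta\to0$, the remainder is $O(\delta\sqrt{\log(1/\delta)})$ times the range of the initial values. The factor improves to $O(\delta)$ for symmetric weights. It improves to $O(\delta^2)$ if, in addition, the two directions of each edge are independent and the self-weights are bounded away from zero. Explicit examples show that the last two orders are optimal and that the first is optimal up to its logarithmic factor.
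\end{abstract}

\noindent\textbf{Key words:} Distributed averaging; Asynchronous communication; Correlated delays; Error analysis.

\section{Introduction}

Let $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ be an undirected graph on $n\ge2$ nodes, in which node $i$ holds a value $x_i(0)$. To compute $\bar x:=\frac1n\one^Tx(0)$, the nodes repeatedly combine the values of their neighbors with doubly stochastic weights $A=[a_{ij}]$. When these values are outdated, the nodes still agree, but on a number $x^\star$ that generally differs from $\bar x$. The difference can be removed by protocols with additional states or messages \cite{mehyar,hadjicostis}. To decide whether this is worthwhile, one needs to know the error of the plain iteration.

For constant delays, $x^\star$ is an explicit weighted average \cite{tsianos,atay,naderi}. For random delays, the closest earlier result is Theorem~1 of Lee \cite{lee}. It states that if the delays are bounded and i.i.d.\ over links and time, with mean $c$, then
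\begin{equation}\label{eq:lee}
|\E[\bar x-x^\star]|\le \frac{c\sqrt n}{d}\,\|\diag(A-\bar aI)\|\,\|x(0)\|_\infty ,
\end{equation}
where $\bar a:=\frac1n\sum_ia_{ii}$ and $d:=n(1+c-c\bar a)$. The proof replaces a product of random matrices by a power of their mean, which requires independence in time. The mean square bounds of Frasca and Hendrickx \cite{frasca} also concern updates that are independent in time. Congestion and fading, however, produce delays with long memory. Conditions for reaching consensus under dependent switching are known \cite{tahbaz,lu}, but we are not aware of a counterpart of \eqref{eq:lee} in that setting.

In this work, independence in time is replaced by stationarity, while the delays remain bounded and independent between edges. Then \eqref{eq:lee} is false in general, and we determine the size of the missing term. Let $A$ be irreducible with a positive diagonal element, let $\delta$ be its largest off-diagonal element, and fix the delay bound. Relative to the range of $x(0)$, the missing term is
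\begin{itemize}
\item $O(\delta\sqrt{\log(1/\delta)})$ for every such $A$;
\item $O(\delta)$ if $A$ is symmetric;
\item $O(\delta^2)$ if $A$ is symmetric, its diagonal is bounded away from zero, and all directed links are independent.
\end{itemize}
These estimates (Theorem~\ref{thm:main}) are uniform over network sizes, topologies and laws of the delay processes. Section~\ref{sec:ex} gives lower bounds of order $\delta$ for the first two cases and of order $\delta^2$ for the third. For delays that are independent in time the term vanishes, and \eqref{eq:lee} is recovered with the best possible coefficient.

Several tools are borrowed. Consensus is represented by a dual random walk, as is standard (see, e.g., \cite{atay}). Lemma~\ref{lem:energy} adapts the duality estimate of Pierre and Schmitt \cite{pierre}, and related $L^2$ estimates for walks in dynamic environments appear in \cite{biskup}. We also use decoupling by a random partition \cite{delapena}, bounded differences \cite{mcdiarmid} and the Hoeffding decomposition \cite{efron}. The matrix $H$ in Lemma~\ref{lem:marks} is a killed-walk kernel of the kind that describes the roots of random spanning forests \cite{avena}.

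\section{Preliminaries}

\noindent\textbf{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The $\ell^1$, maximum and Frobenius norms are $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. The all-ones vector is $\one$, the indicator of an event is $\ind{\cdot}$, and $\diag(\cdot)$ is the vector of diagonal elements. The range of a vector is $\osc(x):=\max_ix_i-\min_ix_i\le2\|x\|_\infty$. Logarithms are natural.

\medskip
Fix an integer $q\ge2$ and put $B:=q-1$. As in \cite{lee}, the update model is
\begin{equation}\label{eq:model}
x_i(k+1)=a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j(k-\tau_{ij}(k)),\qquad k\ge0,
\end{equation}
where $\tau_{ij}(k)\in\{0,\dots,B\}$ and $x(k):=x(0)$ for $k<0$. We set $\tau_{ii}=0$, and $a_{ij}=\tau_{ij}=0$ when $i\neq j$ are not neighbors. An \emph{edge} $\{i,j\}$ consists of the two \emph{links} $(i,j)$ and $(j,i)$.

\begin{assumption}\label{as:A}
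The matrix $A$ is doubly stochastic and irreducible, and at least one of its diagonal elements is positive.
\end{assumption}

\begin{assumption}\label{as:tau}
The processes $\{(\tau_{ij}(k),\tau_{ji}(k))\}_k$, $\{i,j\}\in\mathcal{E}$, are strictly stationary and mutually independent.
\end{assumption}

Assumption~\ref{as:A} guarantees consensus. Assumption~\ref{as:tau} requires neither ergodicity nor mixing. Different links may have different laws, and the two links of an edge may be dependent in any way. Both assumptions are in force throughout, $x(0)$ is deterministic, and the delays are extended stationarily to $k\in\mathbb{Z}$. We define
\[
\delta:=\max_{i\ne j}a_{ij},\qquad c_{ij}:=\E[\tau_{ij}(0)],\qquad v_j:=1+\sum_ia_{ij}c_{ij},\qquad d:=\sum_jv_j,\qquad w:=v/d .
\]
If all links have mean delay $c$, then $d$ is the constant in \eqref{eq:lee}.

\section{Average Error Analysis}

The error is first reduced to a correlation between the delays and a random walk. This correlation is then bounded, first for general and then for symmetric weights. The bounds are assembled in Theorem~\ref{thm:main}.

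\subsection{Switched System and Dual Walk}

Stacking $x(k),\dots,x(k-B)$ turns \eqref{eq:model} into a switched system with row stochastic modal matrices \cite{lee}. Their mean no longer determines $\E[x^\star]$, so their products are followed pathwise. Reverse time by putting
\[
\eta_{ij}(t):=\tau_{ij}(-t-1),\qquad \xi_{ij}(t):=\eta_{ij}(t)-c_{ij}.
\]
Given the delays, the \emph{dual walk} on $\mathcal{V}\times\mathbb{Z}$ jumps from $(i,t)$ to $(j,t+1+\eta_{ij}(t))$ with probability $a_{ij}$. A \emph{stationary field} $h(t)$ is a fixed measurable vector function of the sequence $\eta(t+\cdot)$.

\begin{lemma}\label{lem:dual}
There are stationary fields $0\le u(t)\le p(t)$ with $\one^Tp(t)=1$ such that $x(k)\to x^\star\one$, where $x^\star=p(0)^Tx(0)$, and
\begin{align}
u_j(t)&=\sum_i\sum_{l=0}^Ba_{ij}\,u_i(t-1-l)\,\ind{\eta_{ij}(t-1-l)=l},\label{eq:u}\\
p_j(t)&=\sum_i\sum_{l=0}^Ba_{ij}\,u_i(t-1-l)\,\ind{\eta_{ij}(t-1-l)\ge l}.\label{eq:p}
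\end{align}
The vector $u(t)$ is determined by the events $\{\eta_{ij}(t')=l\}$ with $l\ge0$ and $t'+1+l\le t$. Moreover, for some $\nu\in[1/q,1]$,
\begin{equation}\label{eq:means}
\E[u_j(0)]=\frac{\nu}{n},\qquad \E[p_j(0)]=\frac{\nu v_j}{n}+\sum_ia_{ij}\E[u_i(0)\xi_{ij}(0)].
\end{equation}
\end{lemma}

\begin{proof}
By induction on $k$, $x_i(k)$ is the mean of $x_J(0)$, where $J$ is the node at which the walk from $(i,-k)$ first has a nonnegative time coordinate.

Let $a_{oo}>0$, and let $a_{\min}$ be the least positive element of $A$. From any point with time in $[t,t+B]$, the walk can reach $o$ in at most $n-1$ jumps and then use the self-loop until it visits $(o,t+nq)$. This has probability at least $a_{\min}^{nq}$. Hence two independent walks meet in each time window of length $nq$ with conditional probability at least $a_{\min}^{2nq}$, and they can be coupled from then on. Consequently, the law of the trajectory after any fixed time converges as the starting time tends to $-\infty$, uniformly in the starting node and the delays.

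Under the limit law, let $u_j(t)$ be the probability of visiting $(j,t)$. Let $p_j(t)$ be the probability that the first point with time at least $t$ is at node $j$. This gives the formula for $x^\star$, and decomposing according to the last jump gives \eqref{eq:u} and \eqref{eq:p}. A path ending at time $t$ involves only the stated events.

Taking expectations in \eqref{eq:u} and using stationarity yields $\E[u(0)]=A^T\E[u(0)]$. Thus $\E[u(0)]$ is a constant vector, and \eqref{eq:p} gives the second formula in \eqref{eq:means}. Finally, $\nu/n\le\E[p_j(0)]\le q\nu/n$, and summing over $j$ shows $1/q\le\nu\le1$.
\end{proof}

For $s\in\mathbb{R}^n$ define
\[
F_i(t):=\sum_{j\ne i}a_{ij}\xi_{ij}(t)s_j,\qquad r(s):=\E[u(0)^TF(0)].
\]
The vector $s^0:=x(0)-(w^Tx(0))\one$ satisfies $v^Ts^0=0$. Therefore \eqref{eq:means} gives
\begin{equation}\label{eq:rem}
\E[x^\star]-w^Tx(0)=r(s^0),\qquad \|s^0\|_\infty\le\osc(x(0)).
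\end{equation}
Since $r$ is linear, it suffices to bound $r(s)$ for $\|s\|_\infty\le1$. Such an $s$ is fixed from now on.

The next lemma moves $F$ one jump back along the walk, where it becomes an average over many more edges. For $U\subseteq\mathcal{E}$, let $\cF_U$ be the $\sigma$-field generated by the entire delay sequences on $U$.

\begin{lemma}\label{lem:dec}
There are bounded stationary fields $F^U$, $U\subseteq\mathcal{E}$, and a nonnegative matrix $b=[b_{ie}]_{i\in\mathcal{V},e\in\mathcal{E}}$ with the following properties.
\begin{itemize}
\item[(a)] $|r(s)|\le B\delta+4\max_U|\E[u(0)^TF^U(0)]|$.
\item[(b)] $\E[F^U(t)\mid\cF_U]=0$, and replacing the delay sequences on one edge $e\notin U$ changes $F^U_i(t)$ by at most $b_{ie}$.
\item[(c)] $\|b\|_F^2\le2nB^2\delta^2$, and $\|Hb\|_F^2\le2nB^2\delta\varepsilon$ for every column stochastic $H$ whose elements are at most $\varepsilon$.
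\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:u} and stationarity, every bounded stationary field $h$ satisfies
\begin{equation}\label{eq:transport}
\E[u(0)^Th(0)]=\sum_{i,j}a_{ij}\E\big[u_i(0)\,h_j(1+\eta_{ij}(0))\big].
\end{equation}
Irreducibility gives $a_{jj}<1$. Take $h_j(t)=\sum_{m\ge0}a_{jj}^mF_j(t+m)$, so that $h_j(0)-a_{jj}h_j(1)=F_j(0)$. Put $P_{ij}:=a_{ij}/(1-a_{jj})$ for $i\ne j$ and $P_{jj}:=0$. The matrix $P$ is column stochastic. Moving the terms with $i=j$ in \eqref{eq:transport} to the left yields
\begin{gather*}
r(s)=\sum_{i}\sum_{j\ne i}\sum_{k\ne j}P_{ij}a_{jk}\,\E[u_i(0)\phi_{ijk}(0)],\\
\phi_{ijk}(t):=s_k(1-a_{jj})\sum_{m\ge0}a_{jj}^m\,\xi_{jk}(t+1+\eta_{ij}(t)+m).
\end{gather*}
Each $\phi_{ijk}$ takes values in a fixed interval of length at most $B$ that contains zero. The terms with $k=i$ therefore contribute at most $(\nu B/n)\sum_{i,j}P_{ij}a_{ji}\le B\delta$ in absolute value.

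In all other terms the edges $\{i,j\}$ and $\{j,k\}$ are distinct. Define
\[
F_i^U(t):=\sum_{j:\{i,j\}\in U}\ \sum_{k:\{j,k\}\in\mathcal{E}\setminus U}P_{ij}a_{jk}\,\phi_{ijk}(t).
\]
A uniformly random $U$ retains each of these terms with probability $1/4$, which proves (a). Given $\cF_U$, the times at which $\xi_{jk}$ is evaluated in $F^U$ are fixed. Hence (b) holds with $b_{i,\{j,k\}}:=B(P_{ij}a_{jk}+P_{ik}a_{kj})$.

Since $\sum_{k\ne j}a_{jk}^2\le\delta(1-a_{jj})$, every matrix $H$ satisfies
\[
\|Hb\|_F^2\le2B^2\delta\sum_j(1-a_{jj})\sum_i(HP)_{ij}^2 .
\]
For $H=I$, the inner sum is at most $\delta/(1-a_{jj})$. For $H$ as in (c), the matrix $HP$ is column stochastic with elements at most $\varepsilon$, so the inner sum is at most $\varepsilon$.
\end{proof}

\subsection{General Weights}

The field $F^U$ is small at any fixed time. However, the walk may visit a node mainly at times when $F^U$ is large, and it may revisit the same edges for a very long time. To control this effect, the walk is cut into blocks on a sequence of scales. The scales are measured by the number of distinct nodes visited, and they are allowed to vary over the network.

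Let $X_k$ be a Markov chain with transition matrix $A$. Given $\lambda\in(0,1]^n$, mark each step $k$ independently with probability $\lambda_{X_k}$. The chain and the marks are independent of the delays, and $\mathsf{E}_i$ denotes expectation over them when $X_0=i$. Let $\zeta$ be the first marked step $k\ge1$, and let $N_j$ be the number of visits to $j$ in the \emph{block} $X_0,\dots,X_{\zeta-1}$. With $\Lambda$ the diagonal matrix formed from $\lambda$, put
\[
\Gamma:=[\mathsf{E}_iN_j]=\sum_{k\ge0}\big(A(I-\Lambda)\big)^k,\qquad H:=\Lambda\Gamma,\qquad \ell_j:=\sum_i\lambda_i\mathsf{E}_i\big[\zeta\,\ind{N_j>0}\big].
\]

\begin{lemma}\label{lem:marks}
There are vectors $\lambda(\varepsilon)\in(0,1)^n$, $1/n<\varepsilon<1$, componentwise nondecreasing in $\varepsilon$, for which $H$ is column stochastic, all elements of $H$ are at most $\varepsilon$, and $\sum_j\ell_j\le2n/\varepsilon$.
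\end{lemma}

\begin{proof}
For the chain started at $i$, let $f_i(\lambda)$ be the probability of a mark strictly between step $0$ and the first return to $i$. The map
\[
\Phi_i(\lambda):=\frac{\varepsilon f_i(\lambda)}{1-\varepsilon+\varepsilon f_i(\lambda)}
\]
sends $[0,1]^n$ into $[0,\varepsilon]^n$ and is nondecreasing in $\lambda$ and $\varepsilon$. By Tarski's theorem, $\lambda(\varepsilon):=\sup\{\lambda:\lambda\le\Phi(\lambda)\}$ is a fixed point, and it is nondecreasing in $\varepsilon$. The mean return time to $i$ is $n$, so $\Phi_i(y\one)=\varepsilon(n-1)y/(1-\varepsilon)+o(y)$ as $y\to0$. Since $\varepsilon n>1$, this exceeds $y$ for small $y>0$. Hence $\lambda(\varepsilon)$ is positive.

Now count step $0$ as eligible for the first mark. For the chain started at $i$, the first mark is placed at node $i$ with probability $\lambda_i/(\lambda_i+(1-\lambda_i)f_i)$. At the fixed point this equals $\varepsilon$. Reversing a loop preserves its weight, so the same is true for the reversed chain, whose transition matrix is $A^T$. For either chain and any initial law, the strong Markov property gives
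\begin{equation}\label{eq:first}
\Prob(\text{the first mark is at node }i)=\varepsilon\,\Prob(i\text{ is reached no later than the first mark}).
\end{equation}
Reading paths backwards shows that $H_{ij}$ is the left side of \eqref{eq:first} for the reversed chain started at $j$. This proves both claims about $H$.

Summing \eqref{eq:first} over $i$ shows that the mean number of distinct nodes visited up to the first mark is $1/\varepsilon$. Cut the two-sided stationary chain into blocks that begin at the marks. Then $\ell_j/n$ is the probability that the block containing step $0$ visits $j$. Every node of this block is met either going backward from step $0$, or going forward from step $1$, no later than the first mark. Hence $\sum_j\ell_j/n\le2/\varepsilon$.
\end{proof}

The bounded differences lemma \cite{mcdiarmid} is used in the following form. If $Y$ is a function of independent random elements, and replacing the element $e$ changes $Y$ by at most $b_e$, then
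\begin{equation}\label{eq:mcd}
\E\big[e^{\beta(Y-\E Y)}\big]\le e^{\beta^2\sigma^2/2}\quad(\beta\in\mathbb{R}),\qquad \operatorname{Var}Y\le\sigma^2,\qquad\text{where }\sigma^2:=\tfrac14\sum_eb_e^2 .
\end{equation}

\begin{proposition}\label{prop:general}
For every $U\subseteq\mathcal{E}$, $\ |\E[u(0)^TF^U(0)]|\le B\delta\sqrt{6\log(8q/\delta)}$.
\end{proposition}

\begin{proof}
It suffices to prove the upper bound, because $s$ may be replaced by $-s$. Put $\varepsilon_m:=\delta4^{-m}$ and
\[
C_m:=B\delta\,2^{-m}\sqrt{\log(2q/\varepsilon_{m+1})}.
\]
Let $m_*$ be the largest $m\ge1$ with $\varepsilon_m>1/n$, or $m_*=0$ if there is none. Level $0$ uses $\lambda=\one$, for which $H=I$. Level $m\in\{1,\dots,m_*\}$ uses $\lambda=\lambda(\varepsilon_m)$.

\emph{Step 1: block values.} At level $m$, let $Y$ be the unique bounded solution of
\begin{equation}\label{eq:bellman}
Y_i(t)=F_i^U(t)+\sum_ja_{ij}(1-\lambda_j)\max_{1\le l\le q}Y_j(t+l).
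\end{equation}
The right side is a contraction in the supremum norm, so $Y$ is a well-defined stationary field. Suppose that the delays on an edge $e\notin U$ are replaced, and let $y_i$ be the supremum over $t$ of the absolute change of $Y_i(t)$. Then $y\le b_{\cdot e}+A(I-\Lambda)y$, and hence $y_i\le(\Gamma b)_{ie}$.

Put $Z_j(t):=Y_j(t)-\E[Y_j(t)\mid\cF_U]$ and $\sigma_j^2:=\frac14\sum_e(\Gamma b)_{je}^2$. By \eqref{eq:mcd}, Lemma~\ref{lem:dec}(c) and Lemma~\ref{lem:marks},
\begin{equation}\label{eq:subg}
\E\big[e^{\beta Z_j(t)}\mid\cF_U\big]\le e^{\beta^2\sigma_j^2/2},\qquad \sum_j\lambda_j^2\sigma_j^2=\tfrac14\|Hb\|_F^2\le\tfrac12nB^2\delta^24^{-m}.
\end{equation}
Let $\mu_j$ be the essential supremum of $\E[Y_j(t)\mid\cF_U]$, which does not depend on $t$. Then $Y_j(t)\le\mu_j+Z_j(t)$ almost surely. Set $V_m:=\frac1n\sum_j\lambda_j\mu_j$. At level $0$ we have $Y=F^U$, so $V_0=0$.

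\emph{Step 2: $V_{m+1}\le V_m+C_m$ for $m<m_*$.} Quantities at level $m+1$ carry a prime. In this step, $\zeta$, $N_j$ and $\ell_j$ also refer to level $m+1$. Put $\kappa_j:=(\lambda_j-\lambda_j')/(1-\lambda_j')\in[0,\lambda_j]$. Let $t^j$ be the first maximizer of $Y_j'$ on $\{t+1,\dots,t+q\}$. Subtracting the two equations \eqref{eq:bellman} gives
\[
Y_i'(t)-Y_i(t)\le\sum_ja_{ij}(1-\lambda_j')\big[Y_j'(t^j)-Y_j(t^j)+\kappa_jY_j(t^j)\big].
\]
The fields are bounded and $\zeta$ has geometric tails, so iteration yields
\begin{equation}\label{eq:iter}
Y_i'(0)\le Y_i(0)+\mathsf{E}_i\sum_{k=1}^{\zeta-1}\kappa_{X_k}\big(\mu_{X_k}+Z_{X_k}(t_k)\big).
\end{equation}
Here $0<t_1<\dots<t_{\zeta-1}<q\zeta$ are integers that depend on the block and on the delays.

Fix the block and a node $j$ that occurs $N\ge1$ times in this sum. The corresponding times are distinct, so convexity gives
\[
\exp\Big(\frac{\beta}{N}\sum_{k:X_k=j}Z_j(t_k)\Big)\le\frac1N\sum_{t=0}^{q\zeta-1}e^{\beta Z_j(t)} .
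\]
Take conditional expectations, apply Jensen's inequality and \eqref{eq:subg}, and optimize over $\beta>0$. With $\psi(y):=\sqrt{2\log(qy)}$, the result is
\[
\E\Big[\sum_{k:X_k=j}Z_j(t_k)\Bigm|\cF_U\Big]\le\sigma_jN\psi(\zeta/N)\le\sigma_jN_j\psi(\zeta/N_j).
\]
The last inequality holds because $N\le N_j$ and, since $q\ge2$, the function $N\psi(\zeta/N)$ increases on $(0,\zeta]$. Reading the right side as zero when $N_j=0$, we obtain from \eqref{eq:iter}
\[
\mu_i'\le\mu_i+\sum_j(\Gamma'-I)_{ij}\kappa_j\mu_j+\sum_j\lambda_j\sigma_j\mathsf{E}_i\big[N_j\psi(\zeta/N_j)\big].
\]

Multiply by $\lambda_i'$ and sum over $i$. Since $\sum_i\lambda_i'\Gamma_{ij}'=1$, the coefficient of $\mu_j$ becomes $\lambda_j'+(1-\lambda_j')\kappa_j=\lambda_j$. For the same reason, $\sum_i\lambda_i'\mathsf{E}_i[N_j\,\cdot\,]$ is a probability measure, under which $\zeta/N_j$ has mean $\ell_j$. Concavity of $\psi$ and the Cauchy--Schwarz inequality give
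\[
n(V_{m+1}-V_m)\le\sum_j\lambda_j\sigma_j\psi(\ell_j)\le\Big(\sum_j\lambda_j^2\sigma_j^2\Big)^{1/2}\Big(2\sum_j\log(q\ell_j)\Big)^{1/2}.
\]
By Lemma~\ref{lem:marks} and concavity of the logarithm, $\sum_j\log(q\ell_j)\le n\log(2q/\varepsilon_{m+1})$. By \eqref{eq:subg}, the right side is therefore at most $nC_m$.

\emph{Step 3: the last level.} Use level $m_*$. In \eqref{eq:bellman}, bound the maximum from below by its value at $l=1+\eta_{ij}(t)$. Multiply by $u_i(t)$, sum over $i$ and apply \eqref{eq:transport}. This gives
\[
\E[u(0)^TF^U(0)]\le\sum_j\lambda_j\E[u_j(0)Y_j(0)]\le\nu V_{m_*}+\sum_j\lambda_j\E[u_j(0)Z_j(0)].
\]
The variable $nu_j(0)/\nu$ is a probability density bounded by $qn$. Jensen's inequality for this density and \eqref{eq:subg} give, as above, $\E[u_j(0)Z_j(0)]\le(\nu/n)\sigma_j\sqrt{2\log(qn)}$. Since $n\le1/\varepsilon_{m_*+1}$, the last sum is at most $\nu C_{m_*}$ by the Cauchy--Schwarz inequality. Therefore $\E[u(0)^TF^U(0)]\le\sum_{m\ge0}C_m$.

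Finally, $8q/\delta\ge16$ implies $\log(2q/\varepsilon_{m+1})\le(1+m/2)\log(8q/\delta)$. By Jensen's inequality, $\sum_{m\ge0}2^{-m}\sqrt{1+m/2}\le\sqrt6$, which completes the proof.
\end{proof}

\subsection{Symmetric Weights}

For symmetric weights, the visiting probabilities cannot concentrate on a few nodes. The next lemma uses only the stationarity of the delays.

\begin{lemma}\label{lem:energy}
If $A=A^T$, then $\E\|u(0)\|^2\le2/n$.
\end{lemma}

\begin{proof}
Let $L:=I-A$, with pseudoinverse $L^+$. Equations \eqref{eq:u} and \eqref{eq:p} give $p(1)-p(0)=-Lu(0)$. Since $L^+$ is symmetric and $L^+L=I-\frac1n\one\one^T$,
\[
p(1)^TL^+p(1)-p(0)^TL^+p(0)=-\big(p(0)+p(1)\big)^Tu(0)+\tfrac2n\one^Tu(0).
\]
The left side has mean zero, and $p(0)+p(1)\ge u(0)\ge0$. Hence $\E\|u(0)\|^2\le2\nu/n\le2/n$.
\end{proof}

To reach the order $\delta^2$, we expand $u$ around the mean system. Put $A_l:=[a_{ij}\Prob(\eta_{ij}(0)=l)]$ and $M(z):=\sum_{l=0}^Bz^{l+1}A_l^T$. On the unit circle define
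\[
R(z):=(1-z)(I-M(z))^{-1}\quad(z\ne1),\qquad R(1):=\one\one^T/d .
\]

\begin{lemma}\label{lem:res}
Let $A=A^T$ and $a_{ii}\ge\alpha>0$ for all $i$, and put $K:=3q/\alpha$. Then $R$ is well defined, $\|R(z)\|\le K$ for $|z|=1$, and
\[
\sum_{i\ne j}a_{ij}^2\sup_{|z|=1}|R_{ij}(z)|\le(K+2)n\delta^2 .
\]
\end{lemma}

\begin{proof}
We have $\|R(1)\|=n/d\le1$. By conjugation, it remains to consider $z=e^{\mathrm{i}\theta}$ with $0<\theta\le\pi$. For a unit vector $y\in\mathbb{C}^n$, put $Q:=y^*(I-M(z))y$, $m_{ij}:=1+\eta_{ij}(0)$ and $e_{ij}:=y_j-z^{m_{ij}}y_i$. Double stochasticity gives
\[
\Re Q=\tfrac12\sum_{i,j}a_{ij}\E|e_{ij}|^2\ge\tfrac{\alpha}{2}|1-z|^2 .
\]
If $\theta\ge\pi/(2q)$, then $|1-z|\ge1/q$, and thus $|Q|\ge|1-z|/K$.

If $\theta<\pi/(2q)$, then $|z^m-1|^2\le2\sin m\theta$ and $\sin m\theta\ge\sin\theta$ for $1\le m\le q$. By symmetry, $\sum_{i,j}a_{ij}y_i\bar y_j$ is real. Hence
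\begin{align*}
-\Im Q&=\sum_{i,j}a_{ij}\E\Im\big[(z^{m_{ij}}-1)y_i\bar y_j\big]\\
&\ge\sum_{i,j}a_{ij}\E\big[|y_i|^2\sin m_{ij}\theta-|z^{m_{ij}}-1|\,|y_i|\,|e_{ij}|\big]\\
&\ge\sum_{i,j}a_{ij}\E\big[\tfrac12|y_i|^2\sin m_{ij}\theta-|e_{ij}|^2\big]\ \ge\ \tfrac12\sin\theta-2\Re Q .
\end{align*}
Since $\theta<\pi/4$, this gives $|Q|\ge\sin\theta/(2\sqrt5)\ge|1-z|/5$. As $K\ge6$, in both cases $\|(I-M(z))y\|\ge|1-z|/K$. This proves the first two claims.

Let $O$ be the off-diagonal part of $M(z)$, so that $|O_{ij}|\le a_{ij}$. Let $J$ be diagonal with $J_{ii}=(1-za_{ii})^{-1}$. Then $|J_{ii}|\le1/(1-a_{ii})$ and $|(1-z)J_{ii}|\le2$. For $z\ne1$, the resolvent identity gives $R=(1-z)(J+JOJ)+JOROJ$. Thus, for $i\ne j$,
\[
|R_{ij}(z)|\le\frac{2a_{ij}}{1-a_{ii}}+K\varrho_i\varrho_j,\qquad \varrho_i:=\frac{\big(\sum_{k\ne i}a_{ik}^2\big)^{1/2}}{1-a_{ii}}.
\]
This also holds at $z=1$, because $\varrho_i^2\ge1/n$. It remains to note that $\sum_{i\ne j}a_{ij}^3/(1-a_{ii})\le n\delta^2$ and, by symmetry,
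\[
\sum_{i\ne j}a_{ij}^2\varrho_i\varrho_j\le\sum_{i\ne j}a_{ij}^2\varrho_i^2=\sum_i\Big(\frac{\sum_{j\ne i}a_{ij}^2}{1-a_{ii}}\Big)^2\le n\delta^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:second}
Under the conditions of Lemma~\ref{lem:res}, suppose that the delay processes of all links are mutually independent. Then $|r(s)|\le8K^3B^4\delta^2$.
\end{proposition}

\begin{proof}
Let $\cH$ be the space of square integrable stationary fields with values in $\mathbb{C}^n$, with inner product $\langle h,h'\rangle:=\frac1n\E[h(0)^*h'(0)]$. The shift $(Sh)(t):=h(t-1)$ is unitary. The spectral theorem therefore defines $R(S)$, with norm at most $K$. Put
\[
\chi^l_{ij}(t):=\ind{\eta_{ij}(t)\ge l}-\Prob(\eta_{ij}(0)\ge l),\quad \Xi_l:=[a_{ij}\chi_{ij}^l],\quad \Theta:=\sum_{l=1}^BS^l\Xi_l^T,\quad T:=R(S)\Theta,
\]
and let $g:=d\,u$.

\emph{Step 1: $g=\one-Tg$.} Since $\ind{\eta=l}=\ind{\eta\ge l}-\ind{\eta\ge l+1}$ and $\Xi_0=\Xi_q=0$, equation \eqref{eq:u} reads
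\[
(I-M(S))g=-(I-S)\Theta g .
\]
On the whole unit circle, $R(z)(I-M(z))=(I-M(z))R(z)=(1-z)I$. Hence $h:=g-\one+Tg$ satisfies $(I-M(S))h=0$, and applying $R(S)$ gives $Sh=h$. Then $(I-A)h=0$, so $h=\gamma\one$ for a shift-invariant scalar variable $\gamma$.

Let $\Pi$ be the orthogonal projection onto the shift-invariant fields, and put $\omega:=\one^T\Pi\Theta g$. Since $\Pi R(S)=R(1)\Pi$, we have $\Pi g=(1+\gamma-\omega/d)\one$. Apply $d\,\one^T\Pi$ to \eqref{eq:p}. Using $\one^Tp=1$ and $\sum_{i,j}a_{ij}(1+c_{ij})=d$, we obtain $d=(1+\gamma-\omega/d)d+\omega$. Hence $\gamma=0$, as claimed. Iterating the identity gives
\begin{equation}\label{eq:expand}
r(s)=\frac nd\langle g,F\rangle=\frac nd\Big(-\langle T\one,F\rangle+\langle T^2\one,F\rangle-\langle g,(T^*)^3F\rangle\Big),
\end{equation}
because $\langle\one,F\rangle=0$.

\emph{Step 2: the first two terms.} Split $\Theta=\sum_e\Theta_e$ and $F=\sum_eF_e$ according to the link $e=(i,j)$. The only nonzero component of $\Theta_eh$ is the $j$th, equal to $a_{ij}\sum_lS^l(\chi^l_{ij}h_i)$. The only nonzero component of $F_e$ is the $i$th, equal to $a_{ij}s_j\xi_{ij}$.

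Let $\E_e$ denote integration over the delay sequence of the link $e$. It commutes with $S$, with $R(S)$, and with $\Theta_{e'}$ for $e'\ne e$. When the first two inner products in \eqref{eq:expand} are expanded, every term in which some link occurs exactly once therefore vanishes. There are at most three factors, so only the terms involving a single link remain. Both $\xi_{ij}$ and $\sum_lS^l\chi_{ij}^l$ have $L^2$ norm at most $B/2$, and $\Theta_e$ has norm at most $Ba_{ij}$. By Lemma~\ref{lem:res},
\[
|\langle T\one,F\rangle|\le\frac{B^2}{4}(K+2)\delta^2,\qquad
|\langle T^2\one,F\rangle|\le\frac{K^2B^3}{4n}\sum_{i\ne j}a_{ij}^3\le\frac{K^2B^3}{4}\delta^2 .
\]

\emph{Step 3: the last term.} For a set $W$ of links, consider the projection $\prod_{e\in W}(I-\E_e)\prod_{e\notin W}\E_e$. These projections are mutually orthogonal and sum to the identity \cite{efron}. A function has \emph{degree} at most $k$ if its components with $|W|>k$ vanish. Orthogonality gives two facts about scalar functions:
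\begin{itemize}
\item if $f$ has degree at most $k$, then $\sum_e\E|f-\E_ef|^2\le k\,\E|f|^2$;
\item if each $f_e$ has degree at most $k+1$ and $\E_ef_e=0$, then $\E|\sum_ef_e|^2\le(k+1)\sum_e\E|f_e|^2$.
\end{itemize}
The second holds because only the $f_e$ with $e\in W$ contribute to the component $W$.

Let $h\in\cH$ have degree at most $k$. Then $\Xi_lh$ has degree at most $k+1$, and
\[
(\Xi_lh)_i=\sum_{j\ne i}a_{ij}\chi_{ij}^l\,(h_j-\E_{(i,j)}h_j)+\sum_{j\ne i}a_{ij}\chi_{ij}^l\,\E_{(i,j)}h_j .
\]
By the Cauchy--Schwarz inequality, the squared modulus of the first sum is at most $\delta\sum_{j\ne i}|h_j-\E_{(i,j)}h_j|^2$. The first fact bounds its $\cH$-norm by $\sqrt{k\delta}\,\|h\|_{\cH}$. Since $\E|\chi_{ij}^l|^2\le1/4$ and $\sum_{i\ne j}a_{ij}^2\le\delta$ for each $j$, the second fact bounds the $\cH$-norm of the second sum by $\frac12\sqrt{(k+1)\delta}\,\|h\|_{\cH}$.

The operators $S^{-1}$ and $R(S)^*$ do not increase the degree. Thus $T^*h=\sum_l\Xi_lS^{-l}R(S)^*h$ has degree at most $k+1$, and
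\[
\|T^*h\|_{\cH}\le KB\sqrt\delta\,\big(\sqrt k+\tfrac12\sqrt{k+1}\big)\|h\|_{\cH}.
\]
The field $F$ has degree at most one and $\|F\|_{\cH}\le B\sqrt\delta/2$. The product of the brackets for $k=1,2,3$ is less than $11$, so $\|(T^*)^3F\|_{\cH}\le\frac{11}{2}K^3B^4\delta^2$. Lemma~\ref{lem:energy} gives $(n/d)\|g\|_{\cH}\le\sqrt2$. Since $n\le d$ and $K\ge6$, equation \eqref{eq:expand} yields
\[
|r(s)|\le\Big(\frac{K+2}{4}+\frac{K^2}{4}+\frac{11}{\sqrt2}K^3\Big)B^4\delta^2\le8K^3B^4\delta^2 .\qedhere
\]
\end{proof}

\subsection{Expected Average Error}

\begin{theorem}\label{thm:main}
For the iteration \eqref{eq:model} with delays at most $q-1$, let Assumptions~\ref{as:A} and \ref{as:tau} hold. Then $|\E[x^\star]-w^Tx(0)|\le\Delta\osc(x(0))$, and
\begin{equation}\label{eq:main}
|\E[\bar x-x^\star]|\le\Big(\frac12\Big\|w-\frac1n\one\Big\|_1+\Delta\Big)\osc(x(0)),
\end{equation}
where $\Delta$ can be chosen as follows.
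\begin{itemize}
\item[(i)] Without further conditions, $\Delta=11(q-1)\,\delta\sqrt{\log(8q/\delta)}$.
\item[(ii)] If $A$ is symmetric, $\Delta=5(q-1)\,\delta$.
\item[(iii)] If $A$ is symmetric, $a_{ii}\ge\alpha>0$ for all $i$, and the delay processes of all links are mutually independent, $\Delta=8(3q/\alpha)^3(q-1)^4\,\delta^2$.
\item[(iv)] If the matrix $[\tau_{ij}(0)]$ is independent of the $\sigma$-field generated by all events $\{\tau_{ij}(k)=l\}$ with $0\le l<k$, then $\Delta=0$. This includes delay matrices that are independent in time.
\end{itemize}
\end{theorem}

\begin{proof}
The elements of $w-\one/n$ sum to zero, so $|w^Tx(0)-\bar x|\le\frac12\|w-\one/n\|_1\osc(x(0))$. By \eqref{eq:rem}, it remains to show $|r(s)|\le\Delta$ for $\|s\|_\infty\le1$.

(i) Lemma~\ref{lem:dec} and Proposition~\ref{prop:general} give $|r(s)|\le B\delta\big(1+4\sqrt{6\log(8q/\delta)}\big)$. This is at most $\Delta$, since $8q/\delta\ge16$.

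(ii) Lemma~\ref{lem:dec} and \eqref{eq:mcd}, applied conditionally on $\cF_U$, give $\E\|F^U(0)\|^2\le nB^2\delta^2/2$. By Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality, $|\E[u(0)^TF^U(0)]|\le B\delta$. Hence $|r(s)|\le5B\delta$.

(iii) This is Proposition~\ref{prop:second}.

(iv) By Lemma~\ref{lem:dual}, $u(0)$ is determined by the events $\{\tau_{ij}(k)=l\}$ with $0\le l\le k$. The vector $F(0)$ is a centered function of $[\tau_{ij}(-1)]$. By the hypothesis and stationarity they are independent, so $r(s)=0$.
\end{proof}

\begin{remark}[Comparison with the i.i.d.\ bound]\label{rem:compare}
If all links have mean delay $c$, then
\[
\Big\|w-\frac1n\one\Big\|_1=\frac cd\|\diag(A-\bar aI)\|_1\le\frac{c\sqrt n}{d}\|\diag(A-\bar aI)\| .
\]
Thus case (iv) implies \eqref{eq:lee}. In that case \eqref{eq:main} is an equality for the initial values $x_j(0)=\ind{w_j>1/n}$. This sharpening is elementary, since $\E[x^\star]=w^Tx(0)$ is derived in \cite{lee} for i.i.d.\ delays. The main new content is in cases (i)--(iii).
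\end{remark}

\begin{remark}[Required information]
With a common mean delay, \eqref{eq:main} can be evaluated from the data needed for \eqref{eq:lee} and the two numbers $q$ and $\delta$, using $\osc(x(0))\le2\|x(0)\|_\infty$. As in \cite{lee}, neither the topology nor the individual initial values have to be disclosed.
\end{remark}

\begin{remark}[Buffered messages]
Suppose that the messages sent at different times have i.i.d.\ transit times in $\{0,\dots,B\}$, independently over links, and that each node uses the freshest message received. The resulting delays are generally dependent in time. However, the event $\{\tau_{ij}(k)=l\}$ involves only messages sent at times $k-l,\dots,k$, whereas $\tau_{ij}(0)$ involves only messages sent up to time $0$. Hence case (iv) applies.
\end{remark}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:A} and \ref{as:tau} hold, with identical diagonal elements $a_{ii}$ and identical mean delays on all links. Then $|\E[\bar x-x^\star]|\le\Delta\osc(x(0))$. In particular, for fixed $q$ and $\osc(x(0))$, the expected error tends to zero with $\delta$, uniformly over all such networks and delay processes.
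\end{corollary}

\begin{proof}
By Remark~\ref{rem:compare}, $w=\one/n$. Apply \eqref{eq:main}, with case (i) for the last claim.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

All values in this section are computed analytically. The last two examples show that the remainder is necessary and establish its order.

\medskip
\noindent\textbf{(a) Delays independent in time.}
The first six-node example in \cite{lee} has
\[
\diag(A-\bar aI)=\tfrac1{36}[-2,-2,-2,1,4,1]^T,\qquad x(0)=[1,1,1,0,0,0]^T .
\]
The expected error and the bound \eqref{eq:main} both equal $c/(6d)$, whereas \eqref{eq:lee} is larger by the factor $\sqrt5$. The bound $0.0723$ reported there is thus lowered to the actual error, reported as $0.0323$.

\medskip
\noindent\textbf{(b) A remainder of order $\delta$.}
Take a connected $D$-regular bipartite graph with parts $\mathcal{V}_+$ and $\mathcal{V}_-$, link weights $\delta<1/D$, and $x_j(0)=\pm1$ on $\mathcal{V}_\pm$. For neighbors $i\in\mathcal{V}_+$ and $j\in\mathcal{V}_-$, let the $\tau_{ij}(k)$ be independent fair bits, and put $\tau_{ji}(k)=\tau_{ij}(k+1)$. Then $\eta_{ji}(t)=\eta_{ij}(t-1)$. Both $\bar x$ and the right side of \eqref{eq:lee} are zero.

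The vector $u(t)$ depends only on the bits $\eta_{ij}(t')$ with $i\in\mathcal{V}_+$ and $t'<t$. Hence $\E[u_i(0)\xi_{ij}(0)]=0$. In the expression \eqref{eq:u} for $u_j(0)$, only one term depends on $\eta_{ij}(-1)$, so
\[
\E[u_j(0)\xi_{ji}(0)]=\delta\,\frac{\nu}{n}\,\E\big[\ind{\eta_{ij}(-1)=0}\,\xi_{ij}(-1)\big]=-\frac{\nu\delta}{4n}.
\]
Now \eqref{eq:means} gives $\E[x^\star]=-\nu D\delta^2/8$ and $1=\nu(1+D\delta/2-D\delta^2/8)$. Therefore
\[
\E[\bar x-x^\star]=\frac{D\delta^2}{8+4D\delta-D\delta^2},
\]
whatever the number of nodes. For the six-node ring of \cite{lee} with all weights $1/3$, the error is $1/47$. For $\delta=1/(2D)$ it is $\delta/(20-\delta)$. The order in Theorem~\ref{thm:main}(ii) is thus optimal, and the order in (i) is optimal up to the factor $\sqrt{\log(1/\delta)}$.

\medskip
\noindent\textbf{(c) A remainder of order $\delta^2$.}
Let every link draw an independent fair bit $\tau_{ij}$ and keep it as its delay forever. Let $A$ be symmetric with all $a_{ii}=1/2$, and let $x_j(0)=\pm1$ on two halves $\mathcal{V}_\pm$ of the nodes. Again $\bar x$ and the right side of \eqref{eq:lee} are zero. Lemma~\ref{lem:dual}, applied to constant delays, gives
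\[
x^\star=\frac1G\sum_{i\ne j}a_{ij}\big(\tau_{ij}-\tfrac12\big)x_j(0),\qquad G:=n+\sum_{i\ne j}a_{ij}\tau_{ij}\in[n,3n/2].
\]
With $G_0:=G-a_{ij}\tau_{ij}$, averaging over $\tau_{ij}$ gives
\[
\E\Big[\frac{\tau_{ij}-1/2}{G}\Big]=-\frac{a_{ij}}{4}\,\E\Big[\frac1{G_0(G_0+a_{ij})}\Big].
\]
Both $G_0$ and $G_0+a_{ij}$ lie in $[n,3n/2]$, and therefore
\begin{equation}\label{eq:lower}
\E[\bar x-x^\star]\ge\frac1{4n^2}\Big(\frac49\sum_{j\in\mathcal{V}_+}\sum_{i\ne j}a_{ij}^2-\sum_{j\in\mathcal{V}_-}\sum_{i\ne j}a_{ij}^2\Big).
\end{equation}

Let $n=8(D+1)$ with $D\ge1$. Split $\mathcal{V}_+$ into four cliques of size $D+1$ with link weights $1/(2D)$, and make $\mathcal{V}_-$ one clique with link weights $1/(8D+6)$. For these weights, the right side of \eqref{eq:lower} is at least
\[
\frac{1}{8nD}\Big(\frac19-\frac1{16}\Big)\ge\frac7{4608}\Big(\frac1{2D}\Big)^2 .
\]
To obtain an irreducible matrix, take a convex combination that gives a small coefficient to the matrix with diagonal elements $1/2$ and all other elements $1/(2n-2)$. Then $\delta\le1/(2D)$, and by continuity \eqref{eq:lower} gives $\E[\bar x-x^\star]\ge\delta^2/700$. Since $D$ is arbitrary, the order in Theorem~\ref{thm:main}(iii) is optimal.

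\section{Conclusion}

The expected error of asynchronous averaging was bounded for bounded stationary delays that are independent between edges and arbitrarily dependent in time. The estimate for i.i.d.\ delays survives up to a remainder controlled by the largest link weight $\delta$ and the delay bound. For symmetric weights, the worst-case remainder has order exactly $\delta$. It has order exactly $\delta^2$ when, in addition, all links are independent and the self-weights are bounded away from zero.

The constants were not optimized, so the new bounds are informative for small $\delta$, that is, for large degrees or small step sizes. Like \eqref{eq:lee}, they concern the expected error and not the fluctuations of $x^\star$. For nonsymmetric weights, it remains open whether the logarithmic factor is needed and whether independent links give the order $\delta^2$.

\end{document}
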